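# When the linear transformation bounding trade-offs is invertible

Claude

*Autonomous unpublished manuscript*

**Abstract:** Upper bounds on the trade-offs between $k$ objective functions can be enforced by multiplying the objective vector by a positive matrix satisfying the multiplicative triangle inequality. This matrix may be singular. We ask how large the products of opposite trade-off bounds must be to exclude this. The threshold is shown to be $4^{k/5+O(\sqrt k\log k)}$. For symmetric matrices and $k\geqslant 5$ it is exactly $\lfloor (k-2)^2/4\rfloor$. The main tool is an extension of Ziegler's bound $4^{n/5}$ on the Möbius function from partially ordered sets to weighted transitive triangular matrices.

**Keywords:** multiple objective optimization, trade-offs, linear transformation of objective functions, path product matrices, Möbius function.

## 1. Introduction

Let a multiple objective optimization problem be given in the form

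$$\max_{y\in Y} y, \tag{1}$$

where $Y\subset\mathbf R^k$, $k\geqslant 2$, is the set of evaluations of feasible solutions. Podkopaev (2007) replaced $Y$ by $Y_{\mathrm B}=\{\mathrm By: y\in Y\}$, where $\mathrm B=(\beta_{ij})$ is a positive matrix with unit diagonal such that

$$\beta_{pj}\beta_{ji}\leqslant\beta_{pi}\quad\text{for all } i,j,p. \tag{2}$$

He proved that if $\mathrm By^*$ is weakly Pareto optimal in $Y_{\mathrm B}$, then $y^*$ is Pareto optimal in $Y$ and its trade-off between the $i$-th and $j$-th objectives is at most $1/\beta_{ji}$.

The earlier method of Kaliszewski and Michałowski (1997) corresponds to $\beta_{ij}=\rho_j/(1+\rho_i)$, $i\ne j$, with positive $\rho_i$. Such a matrix has determinant $(1+\sum\rho_i)/\prod(1+\rho_i)>0$. Once the bounds are chosen separately, however, $\mathrm B$ can be singular. Different evaluations may then have the same image, and no scalarization of the transformed problem can tell them apart.

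One cause of singularity is evident: if two opposite bounds $1/\beta_{ij}$ and $1/\beta_{ji}$ have product one, then two rows of $\mathrm B$ are proportional. In this paper we ask how far above one these products must be kept to guarantee that $\mathrm B$ is invertible. We show that the threshold is exponential in $k$ and find its base, $4^{1/5}$. For symmetric matrices it is only quadratic, and we find it exactly for $k\geqslant5$.

Matrices satisfying (2) are known as path product matrices (Johnson and Smith, 1999; for order four see Zhu, Zhang and Liu, 2011). The symmetric ones arise as similarity matrices $(e^{-d(i,j)})$ of metric spaces. Leinster (2013) showed that these are positive definite if all distances exceed $\ln(k-1)$, and found a singular example on the graph $K_{3,2}$. His result bounds the symmetric threshold by $(k-1)^2$, and the eigenvalue estimate of Constantine (1985) lowers this to $\lfloor k^2/4\rfloor$. In the nonsymmetric case, the closest result we know is the threshold $(1+o(1))2^{-k}$ for perturbations of bounded triangular matrices (*Perturbed triangular matrices*, 2026, Proposition 5.1). It does not involve (2), and it presupposes a nearly triangular form, which our matrices need not have.

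The number $4^{1/5}$ comes from Ziegler (1991), whose theorem implies that a bounded poset with $n+2$ elements has Möbius function of modulus at most $4^{n/5}$. For extensions to flag complexes see Kozlov (1997) and Adamaszek (2014). In matrix terms, Ziegler's bound concerns transitive triangular matrices of zeros and ones. We prove it for arbitrary nonnegative elements.

## 2. Notation and definitions

Throughout, $\theta=4^{1/5}$. We shall use the inequalities

$$\theta^2>1.74,\qquad \theta^3>2.29,\qquad \theta^m\geqslant m-1\quad (m=4,5,\dots). \tag{3}$$

A positive matrix with unit diagonal satisfying (2) is called *admissible*.

**Definition 1** *The gap of an admissible matrix $\mathrm B$ is the number*

$$\kappa(\mathrm B)=\min_{i\ne j}\frac1{\beta_{ij}\beta_{ji}}\geqslant 1 .$$

*By $K_k$ we denote the supremum of the gaps of singular admissible matrices of order $k$.*

A change of the units of the objectives replaces $\mathrm B$ by $D\mathrm BD^{-1}$, where $D$ is a positive diagonal matrix. This changes the individual bounds but preserves admissibility, singularity and the gap. By (2), any distinct indices $i_1,\dots,i_l$, $l\geqslant2$, satisfy

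$$\beta_{i_1i_2}\beta_{i_2i_3}\cdots\beta_{i_li_1}\leqslant\beta_{i_1i_2}\beta_{i_2i_1}\leqslant 1/\kappa(\mathrm B). \tag{4}$$

**Definition 2** *A nonnegative upper triangular matrix $Z=(z_{ij})$ with unit diagonal is called transitive if $z_{ij}z_{jl}\leqslant z_{il}$ for all $i<j<l$. A weighted chain is a transitive matrix with indices $0,1,\dots,R+1$ and elements in $[0,1]$, together with positive integers $m_1,\dots,m_R$. Its size is $m_1+\dots+m_R$.*

For a weighted chain and $i<j$ we put

$$\mu_{ij}=\sum_{p\geqslant1}\ \sum_{i=i_0<i_1<\dots<i_p=j}(-1)^p\,z_{i_0i_1}\cdots z_{i_{p-1}i_p}\;m_{i_1}\cdots m_{i_{p-1}}. \tag{5}$$

If all $m_r$ equal one, this is the usual expansion of $(Z^{-1})_{ij}$. Putting $m_r=0$ in $\mu_{0,R+1}$ has the same effect as deleting the index $r$.

## 3. The main result

**Theorem 1** *Let $k\geqslant2$ and $s=\lfloor\sqrt k\rfloor$. Then*

$$\frac{\theta^k}{16}\leqslant K_k\leqslant\left(26k\,\theta^s\right)^{k/s+73}. \tag{6}$$

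*In particular, $K_k=4^{k/5+O(\sqrt k\log k)}$.*

The upper bound will be derived from the following statement.

**Theorem 2** *If $Z$ is a transitive upper triangular matrix, then*

$$|(Z^{-1})_{ij}|\leqslant\theta^{\,j-i-1}z_{ij}\quad\text{for all } i<j.$$

The factor $\theta^{\,j-i-1}$ is best possible whenever $5$ divides $j-i-1$. It is attained by Ziegler's poset, in which the elements between $i$ and $j$ form successive levels of five elements.

We begin with weighted chains of a special kind.

**Lemma 1** *Let a weighted chain of size $n$ satisfy $m_r\geqslant2$ for $1\leqslant r\leqslant R$, and $(-1)^r\mu_{0r}\geqslant0$ for $1\leqslant r\leqslant R+1$. Then $|\mu_{0,R+1}|\leqslant\theta^n$.*

*Proof.* Put $h_r=(-1)^r\mu_{0r}$, $S_0=1$, and $S_r=m_rh_r$ for $1\leqslant r\leqslant R$. For $1\leqslant r\leqslant R+1$ define the following sums over $0\leqslant i<r$:

$$a_r=\sum_{r-i\text{ odd}}S_iz_{ir},\quad c_r=\sum_{r-i\text{ even}}S_iz_{ir},\quad U_r=\sum_{r-i\text{ odd}}S_i,\quad V_r=\sum_{r-i\text{ even}}S_i .$$

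Grouping the terms of (5) by their last step gives $h_r=a_r-c_r$. We omit the subscript $r$ and mark the values at $r+1$ by a prime. The four numbers

$$h,\qquad v=V-c,\qquad w=U-a,\qquad c$$

are nonnegative. We denote a linear form in $(h,v,w,c)$ by its vector of coefficients, and put

$$F_1=(1,\,0.35,\,0.2,\,0),\qquad F_2=(1,\,0.7,\,0.5,\,1),$$
$$F_3=U=(1,0,1,1),\qquad F_4=V=(0,1,0,1).$$

We prove by induction on $r$ that, with $L=\theta^{m_1+\dots+m_{r-1}}$,

$$F_1\leqslant L,\qquad F_2\leqslant1.56L,\qquad F_3\leqslant1.56L,\qquad F_4\leqslant0.9L. \tag{7}$$

Since $h\leqslant F_1$, the case $r=R+1$ gives the lemma.

For $r=1$ we have $(h,v,w,c)=(z_{01},0,1-z_{01},0)$, and (7) holds. Assume (7) for some $r\leqslant R$, and put $m=m_r$, $t=z_{r,r+1}$. Since $Z$ is transitive and its elements are at most one,

$$U'=V+mh,\qquad V'=U,\qquad a'\leqslant V+tmh,\qquad c'\geqslant ta. \tag{8}$$

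Observe that

$$F_1=0.8a-1.35c+0.2U+0.35V,\qquad F_2=0.5a-0.7c+0.5U+0.7V.$$

Thus $F_1'$ and $F_2'$ do not decrease if $a'$ and $c'$ are replaced by their bounds from (8). The resulting expressions are affine in $t$, so it suffices to estimate them at $t=1$ and $t=0$. After this replacement, $(h',v',w',c')$ equals

$$\big((m-1)h+v,\ w,\ 0,\ h+c\big)\ \text{ for } t=1,\qquad \big(v+c,\ h+w+c,\ mh,\ 0\big)\ \text{ for } t=0.$$

Table 1 lists the forms obtained. Each is at most its majorant, coefficient by coefficient, and the last column follows from (7).

Table 1.

| Form | Case | Coefficients | Majorant | Bound divided by $L$ |
|---|---|---|---|---|
| $F_1'$ | $t=1,\ m=2$ | $(1,\,1,\,0.35,\,0)$ | $0.5(F_1+F_2+F_4)$ | $1.73$ |
| $F_1'$ | $t=1,\ m=3$ | $(2,\,1,\,0.35,\,0)$ | $2F_1+0.3F_4$ | $2.27$ |
| $F_1'$ | $t=1,\ m\geqslant4$ | $(m-1,\,1,\,0.35,\,0)$ | $(m-1)F_1$ | $m-1$ |
| $F_1'$ | $t=0$ | $(0.35+0.2m,\,1,\,0.35,\,1.35)$ | $0.2(m-2)F_1+0.75F_2+0.6F_4$ | $1.31+0.2m$ |
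| $F_2'$ | $t=1$ | $(m,\,1,\,0.7,\,1)$ | $(m-1)F_1+F_2$ | $m+0.56$ |
| $F_2'$ | $t=0$ | $(0.7+0.5m,\,1,\,0.7,\,1.7)$ | $\theta^mF_2$ | $1.56\,\theta^m$ |
| $F_3'$ | any | $(m,\,1,\,0,\,1)$ | $(m-1)F_1+F_2$ | $m+0.56$ |
| $F_4'$ | any | $(1,\,0,\,1,\,1)$ | $F_3$ | $1.56$ |

By (3) and $m\geqslant2$, the last column is at most $\theta^m$ for $F_1'$, at most $1.56\,\theta^m$ for $F_2'$ and $F_3'$, and at most $0.9\,\theta^m$ for $F_4'$. This is (7) for $r+1$. ■

The additional assumptions are removed by moving multiplicity from one index to another, in the manner of Zykov (1949) and Motzkin and Straus (1965).

**Lemma 2** *Every weighted chain of size $n$ satisfies $|\mu_{0,R+1}|\leqslant\theta^n$.*

*Proof.* Suppose the contrary. Take a counterexample with the least $n$ and, for this $n$, the least $R$. Clearly $R\geqslant1$. Write $\mu=\mu_{0,R+1}$ and let $\varepsilon$ be its sign.

By (5), $\mu$ is affine in $m_r$ with coefficient $\mu_{0r}\mu_{r,R+1}$. Decreasing $m_r$ by one gives a chain for which the lemma holds, and so decreases $\varepsilon\mu$. Hence

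$$\varepsilon\,\mu_{0r}\,\mu_{r,R+1}>0,\qquad 1\leqslant r\leqslant R. \tag{9}$$

Let $1\leqslant r<l\leqslant R$, and replace $(m_r,m_l)$ by $(m_r+x,m_l-x)$, where $-m_r\leqslant x\leqslant m_l$. Then $\varepsilon\mu$ becomes a polynomial of degree at most two, in which $x^2$ has coefficient $-\varepsilon\mu_{0r}\mu_{rl}\mu_{l,R+1}$. If this polynomial were convex, it would exceed $\theta^n$ at an end of the interval. That would give a counterexample of size $n$ with smaller $R$. Therefore

$$\varepsilon\,\mu_{0r}\,\mu_{rl}\,\mu_{l,R+1}>0. \tag{10}$$

Multiplying (10) by inequality (9) for the index $l$, we get

$$\mu_{0r}\,\mu_{rl}\,\mu_{0l}>0,\qquad 1\leqslant r<l\leqslant R+1, \tag{11}$$

where the case $l=R+1$ is (9) itself.

Since $\mu_{r,r+1}=-z_{r,r+1}\leqslant0$ for all $r\geqslant0$, (11) implies $(-1)^r\mu_{0r}>0$ for $1\leqslant r\leqslant R+1$. In particular $\mu_{02}>0$, and (11) gives $\mu_{r-1,r+1}>0$ for $2\leqslant r\leqslant R$ as well. But

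$$\mu_{r-1,r+1}=m_rz_{r-1,r}z_{r,r+1}-z_{r-1,r+1}\leqslant(m_r-1)z_{r-1,r+1}.$$

Thus $m_r\geqslant2$ for all $r$, and Lemma 1 yields a contradiction. ■

*Proof of Theorem 2.* Expand $(Z^{-1})_{ij}$ as in (5), with all multiplicities equal to one. If $z_{ij}=0$, every term vanishes by transitivity. Otherwise keep only the indices $p$ with $i\leqslant p\leqslant j$ and $z_{ip}>0$; the terms involving other indices vanish. The numbers $z_{ip}z_{pl}/z_{il}$ form a transitive matrix with elements in $[0,1]$. Passing to this matrix divides each term by $z_{ij}$. It remains to apply Lemma 2 with $n\leqslant j-i-1$. ■

If $Z$ is transitive of order at most $s$, with elements in $[0,1]$, then Theorem 2 gives

$$\sum_{i,j}|(Z^{-1})_{ij}|\leqslant\sum_{i=1}^s\theta^{-i}\sum_{j=1}^s\theta^j\leqslant\frac{\theta^{s+1}}{(\theta-1)^2}\leqslant13\,\theta^s .$$

Consequently, for every vector $u$,

$$\|u\|_1\leqslant13\,\theta^s\,\|Zu\|_\infty. \tag{12}$$

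An admissible matrix need not be close to a triangular one. But if its gap is large, its small principal submatrices are, after rescaling and reordering. This leads to the next lemma.

**Lemma 3** *Let $s$ be a positive integer and $\delta=1/(26\,\theta^s)$. Let $\mathrm B$ be admissible of order at most $k$, with $\kappa(\mathrm B)\geqslant\delta^{-s}$. Suppose $\mathrm By=0$ for a vector $y$ with components $\pm1$. Then each row of $\mathrm B$ has at least $s$ non-diagonal elements not less than $\delta/k$.*

*Proof.* Fix $i$ and let $W=\{j:\beta_{ij}\geqslant\delta/k\}$, so that $i\in W$. Suppose $|W|\leqslant s$. Put

$$\gamma_{pj}=\beta_{ip}\beta_{pj}/\beta_{ij},\qquad u_j=\beta_{ij}y_j .$$

The matrix $\Gamma=(\gamma_{pj})$ is admissible, has the same gap as $\mathrm B$, and has elements at most one. Moreover, $\Gamma u=0$, $|u_i|=1$ and $\sum_{j\notin W}|u_j|<\delta$.

For distinct $p,j\in W$ draw an arc from $p$ to $j$ if $\gamma_{pj}>\delta$. A directed cycle would have product greater than $\delta^s\geqslant1/\kappa(\mathrm B)$, contrary to (4). So we can order $W$ in such a way that, in the principal submatrix of $\Gamma$ on $W$, all elements below the diagonal are at most $\delta$.

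The upper triangular part $Z$ of this submatrix is transitive. Let $u_W$ be the restriction of $u$ to $W$. From $\Gamma u=0$ we obtain

$$\|Zu_W\|_\infty<\delta\|u_W\|_1+\delta\leqslant2\delta\|u_W\|_1=\frac{\|u_W\|_1}{13\,\theta^s},$$

which contradicts (12). ■

We also need a known approximate form of the Caccetta–Häggkvist conjecture, which refines a theorem of Chvátal and Szemerédi (1983).

**Proposition 1** (Shen, 2002) *A digraph on $n$ vertices, without loops or parallel arcs and with minimum outdegree at least $s\geqslant 1$, has a directed cycle of length at most $n/s+73$.*

*Proof of Theorem 1. Upper bound.* Let $\mathrm B$ be singular and admissible, of order at most $k$. Pass to the principal submatrix on the support of a nonzero null vector. It has order at least two, and its gap is no smaller. After a change of units, the null vector has components $\pm1$.

Let $\delta$ be as in Lemma 3. If $\kappa(\mathrm B)<\delta^{-s}$, the bound holds because $s\leqslant k/s$. Otherwise, by Lemma 3, the digraph of pairs $i\ne j$ with $\beta_{ij}\geqslant\delta/k$ has minimum outdegree at least $s$. Applying (4) to the cycle from Proposition 1, we get

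$$1/\kappa(\mathrm B)\geqslant(\delta/k)^{k/s+73},$$

as required.

*Lower bound.* For $k<10$ the matrix of ones suffices. For the general construction, divide the indices into an even number $R\geqslant2$ of consecutive groups, of sizes $m_1,\dots,m_R\geqslant2$. Put $q=1/\prod_r(m_r-1)$ and

$$\beta_{ij}=\begin{cases}1,&\text{if } i=j \text{ or the group of } i \text{ precedes that of } j,\\ q,&\text{otherwise.}\end{cases} \tag{13}$$

If $\beta_{pj}\beta_{ji}=1$, then $\beta_{pi}=1$. Otherwise $\beta_{pj}\beta_{ji}\leqslant q\leqslant\beta_{pi}$. Hence $\mathrm B$ is admissible, and $\kappa(\mathrm B)=1/q$.

Let $\sigma_r=\prod_{l>r}(1-m_l)$. Then $\sigma_R=1$, $\sigma_0=1/q$ and $m_r\sigma_r=\sigma_r-\sigma_{r-1}$. Let $y$ take the value $\sigma_r$ on the $r$-th group. For $i$ in that group,

$$(\mathrm By)_i=(1-q)\sigma_r+q\sum_{l\leqslant r}m_l\sigma_l+\sum_{l>r}m_l\sigma_l=(1-q)\sigma_r+q(\sigma_r-\sigma_0)+1-\sigma_r=0 .$$

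For $k\geqslant10$ take $R=2\lfloor k/10\rfloor$ and all $m_r\geqslant5$. Then $\kappa(\mathrm B)\geqslant4^R\geqslant\theta^k/16$. ■

## 4. The symmetric case

We now assume that opposite bounds are equal. By the invariance of the gap, the conclusion about invertibility also covers bounds that become equal after a change of units.

**Theorem 3** *Let $k\geqslant5$. Every symmetric admissible matrix of order $k$ with $\kappa(\mathrm B)>\lfloor(k-2)^2/4\rfloor$ is positive definite. There is a singular symmetric admissible matrix of order $k$ whose gap equals $\lfloor(k-2)^2/4\rfloor$.*

*Proof.* Put $m_0=\lfloor k/2\rfloor$, $n_0=\lceil k/2\rceil$, and define $q$ and $b$ by

$$1/q=(m_0-1)(n_0-1)=\lfloor(k-2)^2/4\rfloor,\qquad b=\sqrt q .$$

Then

$$\big(1+(m_0-1)q\big)\big(1+(n_0-1)q\big)-m_0n_0q=0. \tag{14}$$

Divide the indices into groups of sizes $m_0$ and $n_0$. Let the non-diagonal elements be $q$ within the groups and $b$ between them. This matrix is admissible and has gap $1/q$. Its action on vectors constant on each group has determinant (14), so it is singular.

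Now let $\mathrm B$ be symmetric and admissible with $\kappa(\mathrm B)>1/q$, so that all its non-diagonal elements are less than $b$. It suffices to prove $y^T\mathrm By>0$ for $y$ having components of both signs. Let $I=\{i:y_i\geqslant0\}$, $J=\{j:y_j<0\}$, $m=|I|$ and $n=|J|$. Write $y=\xi p-\eta r$, where $\xi,\eta>0$ and $p,r$ are probability vectors on $I$ and $J$. Put

$$G=p^T\mathrm Bp,\qquad H=r^T\mathrm Br,\qquad a=p^T\mathrm Br<b .$$

Since $y^T\mathrm By=\xi^2G-2\xi\eta a+\eta^2H$, it is enough to show that $GH>a^2$.

For $c\in[0,b]^I$ let

$$\varphi(c)=\sum_ip_i^2+\sum_{i\ne l}p_ip_lc_ic_l=(p\cdot c)^2+\sum_ip_i^2(1-c_i^2).$$

For $j\in J$ put $c^j=(\beta_{ij})_{i\in I}$. By (2) and symmetry,

$$G\geqslant\sum_jr_j\,\varphi(c^j),\qquad a=\sum_jr_j\,(p\cdot c^j). \tag{15}$$

The Cauchy–Schwarz inequality, and the same argument for $H$, now give

$$G>a^2+\frac{1-q}m,\qquad H>a^2+\frac{1-q}n. \tag{16}$$

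The roles of $I$ and $J$ are symmetric, so we assume $m\leqslant n$. Three cases remain.

Case 1. $k\geqslant6$. From (16), $m+n=k$ and $mn\leqslant m_0n_0$ we get $GH-a^2>g(a^2)$, where

$$g(t)=t^2-t+\frac{(1-q)kt+(1-q)^2}{m_0n_0}.$$

By (14), $g(q)=0$. Since $m_0,n_0\geqslant3$ and $q\leqslant1/4$, the other root of $g$ is

$$(1-q)^2\,\frac{(m_0-1)(n_0-1)}{m_0n_0}\geqslant\frac9{16}\cdot\frac49\geqslant q .$$

As $a^2<q$, it follows that $g(a^2)>0$.

Case 2. $k=5$, $m=1$. Here $G=1$ and $H>a^2$.

Case 3. $k=5$, $m=2$, $n=3$. Here $q=1/2$. Put $x=1-(p\cdot c)/b$. We claim that, for any probability vector $p$,

$$\varphi(c)\geqslant\tfrac34-\tfrac35x\ \text{ in dimension } 2,\qquad \varphi(c)\geqslant\tfrac23-\tfrac34x\ \text{ in dimension } 3. \tag{17}$$

Both sides are affine in each $c_i$. So, in dimension $d$, we may assume that $l$ components of $c$ equal $b$ and the others equal zero. If $l=0$, then $x=1$ and $\varphi\geqslant1/d$. If $l=d$, then $x=0$ and $\varphi\geqslant(d+1)/(2d)$. In both situations (17) holds. Otherwise

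$$\varphi(c)\geqslant\frac{x^2}{d-l}+\frac{l+1}{2l}(1-x)^2 .$$

For $(d,l)=(2,1),(3,1),(3,2)$, subtracting the right-hand side of (17) leaves, respectively,

$$2x^2-\tfrac75x+\tfrac14,\qquad \tfrac32x^2-\tfrac54x+\tfrac13,\qquad \tfrac74x^2-\tfrac34x+\tfrac1{12}.$$

All three discriminants are negative, which proves (17).

Let $e=1-a/b>0$. By (17), (15) and its analogue for $H$, we have $G\geqslant\frac34-\frac35e$ and $H\geqslant\frac23-\frac34e$. If $e<3/4$, both bounds are positive and

$$GH-a^2\geqslant\left(\tfrac34-\tfrac35e\right)\left(\tfrac23-\tfrac34e\right)-\tfrac12(1-e)^2=\frac{e(3-4e)}{80}>0 .$$

If $e\geqslant3/4$, then $a^2\leqslant1/32$, while $GH\geqslant\frac12\cdot\frac13$. ■

## 5. Corollaries

Let $y^0_i>y_i$ for all $y\in Y$ and all $i$. Podkopaev (2007) derives trade-off solutions of (1) from the problem

$$\min_{y\in Y}\max_i\ \lambda_i\,\big(\mathrm B(y^0-y)\big)_i,\qquad\lambda_i>0. \tag{18}$$

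**Corollary 1** *Let $\mathrm B$ be admissible of order $k$ with $\kappa(\mathrm B)>K_k$. Then each $y^*\in Y$ whose image is Pareto optimal in $Y_{\mathrm B}$ is the unique solution of (18) for some $\lambda$. The number $K_k$ cannot be replaced by a smaller one. For symmetric matrices and $k\geqslant5$, the same holds with $\lfloor(k-2)^2/4\rfloor$ in place of $K_k$.*

*Proof.* Take the customary weights $\lambda_i=1/(\mathrm B(y^0-y^*))_i$. Any $y\in Y$ which is not worse than $y^*$ in (18) satisfies $\mathrm By\geqslant\mathrm By^*$. Hence $\mathrm By=\mathrm By^*$, and $y=y^*$ because $\mathrm B$ is invertible. Conversely, if $\mathrm Bu=0$, $u\ne0$ and $Y=\{0,u\}$, then both evaluations solve (18) for every $\lambda$. ■

For nearly triangular matrices the threshold is determined up to a constant factor.

**Corollary 2** *Let $\mathrm B$ be admissible of order $k$, with all elements at most one and those below the diagonal at most $\varepsilon$. If $\varepsilon<4^{-k/5}/13$, then $\mathrm B$ is invertible. For $k\geqslant10$ and $\varepsilon=16\cdot4^{-k/5}$ it can be singular.*

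*Proof.* Let $Z$ be the upper triangular part of $\mathrm B$. If $\mathrm Bu=0$, then $\|Zu\|_\infty\leqslant\varepsilon\|u\|_1$, and (12) gives $u=0$. The singular example is (13). ■

Applying Theorem 3 to $\beta_{ij}=e^{-d(i,j)}$, we obtain the sharp form of Leinster's criterion for positive definiteness.

**Corollary 3** *If all distances between distinct points of a metric space with $k\geqslant5$ points exceed $\frac12\ln\lfloor(k-2)^2/4\rfloor$, then its similarity matrix is positive definite. No smaller number has this property.*

For $k\leqslant4$ no condition on the distances is needed (Meckes, 2013).

## 6. Discussion

Theorems 1 and 3 show that the exponential growth is caused by asymmetry of the bounds. The matrices (13) responsible for it describe simple preferences: the objectives form a hierarchy of groups, and only two values of the bounds occur.

**Example 1** Take $k=20$ and four groups of five objectives in (13). Every trade-off bound equals $1$ or $256$, and every product of opposite bounds is at least $256$. Nevertheless, two evaluations that differ by $-64$, $16$, $-4$ and $1$ on the respective groups have the same image. With symmetric bounds, any gap above $81$ would exclude singularity.

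Table 2 compares the two situations. For $k=5$ and $k=15$ the group sizes are $(2,3)$ and $(3,4,4,4)$. In the other columns all groups have size five.

Table 2.

| $k$ | 5 | 10 | 15 | 20 | 50 |
|---|---|---|---|---|---|
| Exact symmetric threshold | 2 | 16 | 42 | 81 | 576 |
| Lower bound on $K_k$ from (13) | 2 | 16 | 54 | 256 | 1 048 576 |

## 7. Concluding remarks

We have determined the exponential rate of the gap which guarantees that the transformation of objective functions is invertible. For symmetric matrices of order at least five we have found the threshold itself. Theorem 2 does not refer to optimization and may be useful wherever transitive triangular matrices are inverted.

The upper bound in (6) is of asymptotic interest only, and the exact value of $K_k$ remains open. Corollary 2 suggests asking whether $K_k=O(4^{k/5})$, and whether the matrices (13) are extremal.
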